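\documentclass[a4paper,11pt]{article}
\usepackage{jheppub}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Haar}{\text{Haar}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\g}{\mathfrak{g}}

\title{\boldmath Few-body relatives of the Brownian GUE: time to Haar randomness, high-order $k$-design and application in circuit complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{We study how long Brownian dynamics on $n$ qubits takes to become Haar random in total variation, and therefore an approximate $k$-design for all $k$ at once. The models are obtained from the Brownian Gaussian Unitary Ensemble (BGUE) by keeping only some of its Pauli terms. Extrapolating the usual linear-in-$k$ design time suggests the answer $4^n$ up to polynomial factors, which is correct for discrete random circuits. We prove that Brownian models are faster by a superpolynomial factor. The time is $4^ne^{-\Theta(\sqrt n)}$ for Brownian circuits on connected graphs of bounded degree, and $4^ne^{-\Theta(\sqrt{n\log n})}$ for all-to-all Brownian circuits and for the quartic Brownian SYK model in a parity sector. These are cases of one theorem, in which the exponent is set by the number of Pauli strings produced by nested commutators of the Hamiltonian terms. The theorem assumes that the terms generate $\mathfrak{su}(2^n)$, and that this exponent is large compared with the logarithm of the model size and small compared with $n$. It fixes the $k$-design time for $k\geq4^n$, up to the constant in the exponent, and gives a lower bound for a wide range of smaller $k$. As an application, the circuit complexity of these evolutions admits no upper bound of the form $\mathrm{poly}(n)\,t$.}

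\begin{document}
\maketitle
\flushbottom

\section{Introduction}

\paragraph{Motivation}
The BGUE of Tang~\cite{Tang} arises from the two-step GUE protocol of~\cite{CDXBH} by redrawing the Hamiltonian more and more often, until it becomes white noise. From the low-lying replica spectrum, reference~\cite{Tang} obtains a sufficient time for $k$-design that is linear in $k$, up to logarithms. The same scaling was found for Brownian spin models and the Brownian SYK model~\cite{JBS,GSS}, and it is the basis of the argument that their complexity grows linearly in time, as envisaged in~\cite{BS}.

The case of real interest is a Hamiltonian with few-body terms, and the question raised in~\cite{GSS} is when this growth of randomness ends: how long does it take to reach the Haar ensemble itself? For discrete circuits, counting parameters shows that at least $(4^n-1)/15$ two-qubit gates are needed. The linear law indeed persists, up to polynomial factors, until it saturates at $k\approx4^n$~\cite{Li}. Brownian models are usually regarded as continuous versions of these circuits, so one expects a time $4^n$ up to polynomial factors for them as well.

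In this paper we show that this expectation is wrong, and we find the law that replaces it. The cause is the white-noise limit that defines BGUE. Over a short time $s$, the noise moves the unitary along nested commutators of $L$ terms by about $s^{L/2}$. These displacements are tiny, but there are exponentially many of them, and they accumulate over an exponentially long evolution.

\paragraph{Model Considered}
Let $N=2^n$ and let $O_1,\dots,O_r$ be distinct non-identity Pauli strings on $n$ qubits. We consider
\begin{equation}
H(t)=\sum_{a=1}^r\xi_a(t)\,O_a,\qquad \E[\xi_a(t)\xi_b(t')]=\delta_{ab}\,\delta(t-t').
\label{eq:model}
\end{equation}
Precisely, $U_t\in\SU(N)$ solves the Stratonovich equation $dU_t=i\sum_aO_aU_t\circ dB_a(t)$ with $U_0=1$, where the $B_a$ are independent standard Brownian motions. Its law is denoted by $\nu_t$. Keeping all $N^2-1$ strings, each with amplitude $1/N$, gives BGUE with its trace removed.

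The \textit{depth} of a Pauli string $P$ is the least $L$ such that $P$ is proportional to a non-zero commutator $[O_{a_1},[O_{a_2},\dots,[O_{a_{L-1}},O_{a_L}]]]$. We assume that the $O_a$ generate $\mathfrak{su}(N)$, so every non-identity string has finite depth. Let $D$ be the largest depth and $V(L)$ the number of strings of depth at most $L$. The two numbers that enter our result are
\begin{equation}
\beta=\min_{1\leq L\leq n}\Big[\log V(L)+\frac nL\Big],\qquad Q=nrD.
\label{eq:beta}
\end{equation}
We measure randomness by
\begin{equation}
d(t)=\lVert\nu_t-\Haar\rVert_\TV,\qquad
\varepsilon_k(t)=\tfrac12\big\lVert\Phi^{(k)}_{\nu_t}-\Phi^{(k)}_\Haar\big\rVert_\diamond,
\end{equation}
where $\Phi^{(k)}_\nu(X)=\E_{U\sim\nu}U^{\otimes k}XU^{\dagger\otimes k}$. Both quantities lie in $[0,1]$ and are non-increasing in $t$, and $\varepsilon_k\leq\varepsilon_{k+1}\leq d$. We write $t_\Haar$ and $t_k$ for the times at which they drop to $1/2$.

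\paragraph{Summary of Results}
Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the following holds for every model~(\ref{eq:model}) whose terms generate $\mathfrak{su}(2^n)$ and which satisfies
\begin{equation}
C_0\log Q\leq\beta\leq n/25.
\label{eq:hyp}
\end{equation}
\begin{itemize}
\item[(a)] If $t\geq4^ne^{-\beta/250}$, then $d(t)\leq2/\sqrt N$.
\item[(b)] If $e^{25\beta}\leq k\leq4^n$ and $t\leq ke^{-25\beta}$, then $\varepsilon_k(t)\geq1-2/N-e^{-k/20}$.
\end{itemize}
In particular, for every $k\geq4^n$,
\begin{equation}
4^ne^{-25\beta}\leq t_k\leq t_\Haar\leq4^ne^{-\beta/250}.
\end{equation}
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{l|c}
\hline
Model & $t_\Haar$, and $t_k$ for $k\geq4^n$\\
\hline
Two-qubit terms on a connected graph of bounded degree & $4^n\exp[-\Theta(\sqrt n)]$\\
\hline
Quartic SYK, $2n+2$ Majoranas, one parity sector & $4^n\exp[-\Theta(\sqrt{n\log n})]$\\
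\hline
All Pauli strings of weight at most $q$, for $2\leq q\leq c_0n$ & $4^n\exp[-\Theta(\sqrt{nq\log(n/q)})]$\\
\hline
\end{tabular}
\caption{Time to Haar randomness at large $n$. Here $c_0>0$ is a small absolute constant. In the first row the constants depend on the degree. The last row with $q=2$ is the all-to-all Brownian circuit.}
\label{table:models}
\end{table}

Table~\ref{table:models} lists the outcome for the standard models. Three comments may help to interpret it:
\begin{itemize}
\item[1.]\textit{Normalization.} Rescaling~(\ref{eq:model}) to total noise strength $1$ or $n$ changes all times by a factor of at most $r\leq e^{\beta/C_0}$. This does not affect the table.
\item[2.]\textit{White noise is essential.} An evolution made of $M$ constant Hamiltonians, each built from the $O_a$, has $Mr$ parameters. It is singular with respect to Haar measure unless $Mr\geq4^n-1$. Hence no protocol with polynomially many such steps per unit time reproduces the first two rows.
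\item[3.]\textit{What is not determined.} We do not find the constant in front of $\beta$. For $k$ well below $4^ne^{-\beta/250}$ we prove no new upper bound on $t_k$, and we make no claim about designs with relative error.
\end{itemize}

In section~\ref{sec:spectrum} we collect two facts about the replica spectrum, one of which is proved in appendix~\ref{app:high}. In section~\ref{sec:upper} we prove part~(a), and in section~\ref{sec:lower} part~(b). In section~\ref{sec:applications} we derive table~\ref{table:models} and show that circuit complexity outgrows $\mathrm{poly}(n)\,t$.

\paragraph{Earlier Work}
Design properties of local stochastic Hamiltonians were established in~\cite{Onorati}, and saturation of their complexity at exponential times in~\cite{OKHH}. The strongest rigorous tool available is the $k$-independent gap of Baer and Haah~\cite{BH}, which builds on~\cite{HLT}. For few-body models it gives $t_k\leq\mathrm{poly}(n)\,k$, so at $k=4^n$ it stops at the parameter-counting scale. Li~\cite{Li} showed that this scale is the true one for all-to-all and brickwall circuits. BGUE itself, which lies outside~(\ref{eq:hyp}), mixes in a time of order $n$ by a theorem of M\'eliot~\cite{Meliot}. Our result does not contradict the frame potential computations of~\cite{Tang,JBS,GSS}. It shows that the linear law they suggest cannot be extrapolated to saturation in diamond norm.

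The proof borrows several ideas. Removing a displacement a few directions at a time goes back to Oliveira's coupling~\cite{Oliveira}. Integration by parts on Wiener space is due to Bismut~\cite{Bismut}, and its use with a shrinking remainder to Hairer and Mattingly~\cite{HM}. Perturbations that look into the future were used for Kac's walk in~\cite{PS}. The approximation in section~\ref{sec:lower} is that of Castell and Gaines~\cite{CG}, with order and step size balanced as in~\cite{BACS}. The new ingredients are a count of the directions that the noise explores in unit time, and a way to convert this count into entropy without any loss of the count.

\section{Replica spectrum: gap and smoothness}
\label{sec:spectrum}

In this section we fix notation and record two properties of the averaged evolution. Throughout, $\lVert\cdot\rVert$ is the operator norm, and $C,c$ are positive absolute constants. We always assume~(\ref{eq:hyp}) with $C_0$ sufficiently large, which also forces $\beta$ and $n$ to be large.

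Let $\g$ be the real space of traceless Hermitian matrices, with inner product $\langle X,Y\rangle=N^{-1}\tr(XY)$. The non-identity Pauli strings form an orthonormal basis of $\g$. For any $N\times N$ matrix we write $|X|^2=N^{-1}\tr(X^\dagger X)$. In a unitary representation $\pi$ of $\SU(N)$, define $J(X)$ by $\pi(e^{isX})=e^{isJ(X)}$. Then
\begin{equation}
\E\pi(U_t)=e^{t\mathcal L},\qquad\mathcal L=-\frac12\sum_aJ(O_a)^2 .
\end{equation}
For $\pi(U)=U^{\otimes k}\otimes U^{*\otimes k}$ this is the replica generator $\mathcal L_k$. A unit vector $\psi$ of energy $\mathcal E=-\langle\psi|\mathcal L|\psi\rangle$ satisfies
\begin{equation}
\lVert\pi(e^{i\alpha O_a})\psi-\psi\rVert\leq|\alpha|\sqrt{2\mathcal E}.
\label{eq:move}
\end{equation}

\begin{lemma}\label{lem:gap}
In every non-trivial irreducible representation, $-\mathcal L\geq\gamma\equiv1/(160D^2)$.
\end{lemma}

\begin{proof}
Let $g=e^{i\vartheta P}$, with $P$ a uniform non-identity Pauli string and $\vartheta$ a uniform angle. By~\cite[Theorem 1.3(1)]{BH}, $\lVert\E\pi(g)\rVert\leq15/16$ in every non-trivial irreducible representation of $\SU(2^n)$. Hence $\E\lVert\pi(g)\psi-\psi\rVert^2\geq1/8$.

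If $O$ and $P'$ anticommute, conjugation by $e^{i\pi O/4}$ sends $P'$ to $iOP'$. Therefore $g$ is a rotation $e^{\pm i\vartheta O_a}$, with $|\vartheta|\leq\pi$, conjugated by at most $D-1$ rotations of angle $\pi/4$ around terms of $H$. By~(\ref{eq:move}) and the triangle inequality, $g$ moves $\psi$ by at most $\pi D\sqrt{2\mathcal E}$. This gives $\mathcal E\geq1/(16\pi^2D^2)$.
\end{proof}

Let $b_\eta$ be the law at time $\eta$ of the traceless BGUE, $dU=iN^{-1}\sum_PPU\circ dB_P$. It is invariant under conjugation and has a smooth positive density. The second property says that a very short run of BGUE can be appended at almost no cost.

\begin{lemma}\label{lem:smooth}
Let $\Lambda=C_1D(n+D)$, with $C_1$ a large absolute constant, and let $\eta=N^2e^{-\Lambda}$. Then $\lVert\nu_t-b_\eta*\nu_t\rVert_\TV\leq2/N$ for all $t\geq1$.
\end{lemma}

This follows from the growth of the energy in large representations, which we derive in appendix~\ref{app:high}.

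\section{Approaching the Haar ensemble}
\label{sec:upper}

In this section we prove theorem~\ref{thm:main}(a). The plan is to show that a small translation of $U_t$, in any direction, can be produced by a moderate shift of the noise. This bounds the Fisher information, and hence the entropy relative to Haar measure. The gap then removes the remaining entropy quickly.

Let $m$ be the largest even integer not exceeding $e^{\beta/200}$, and set
\begin{equation}
\ell=\lceil2n/\beta\rceil,\qquad\theta=m^{-3\ell},\qquad\sigma=\theta^2m^{-6}.
\end{equation}
We have $\ell\leq3n/\beta\leq n$, so~(\ref{eq:beta}) gives $\log V(\ell)\geq\beta/2$. Together with~(\ref{eq:hyp}), this implies
\begin{equation}
(Cr\ell)^{10}\leq m\leq V(\ell),\qquad
\frac4{\theta^2\sigma}\leq4m^{18\ell}\leq4e^{0.27n}\leq\sqrt N,
\label{eq:parameters}
\end{equation}
where $C$ can be made as large as we like by increasing $C_0$.

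\subsection{Directions explored in unit time}

A shift of the noise $\xi_a$ at time $t$ moves the final unitary in the direction $U_t^\dagger O_aU_t$. We first show that these operators span many dimensions within unit time, with a quantitative bound on how degenerate they can be.

\begin{lemma}\label{lem:escape}
Let $F$ be the evolution over time $s=1/m$. For every subspace $\mathcal W\subset\g$ of dimension at most $m/2$, there is an index $a$ such that
\begin{equation}
\Prob\big[\operatorname{dist}(F^\dagger O_aF,\mathcal W)\geq m^{-\ell}\big]\geq\tfrac12 .
\end{equation}
\end{lemma}

\begin{proof}
There are at least $m$ orthonormal strings of depth at most $\ell$, so one of them, $P$, has squared projection at most $1/2$ onto $\mathcal W$. Choose a unit vector $x\perp\mathcal W$ with $\langle x,P\rangle\geq1/\sqrt2$. Write $\mathsf D_b=-i[O_b,\,\cdot\,]$, so that $\lVert\mathsf D_b\rVert\leq2$ on $\g$. For some $j\leq\ell-1$ and some indices,
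\begin{equation}
\mathsf D_{b_1}\cdots\mathsf D_{b_j}O_a=\pm2^jP .
\label{eq:word}
\end{equation}
It suffices to bound $\phi=\langle x,F^\dagger O_aF\rangle$ away from zero.

The operator $\mathsf L=\frac12\sum_b\mathsf D_b^2$ is diagonal in the Pauli basis, with eigenvalues in $[-2r,0]$. Iterating It\^o's formula gives the Wiener chaos expansion $\phi=\sum_{d\geq0}\phi_d$, where
\begin{equation}
\phi_d=\sum_{a_1,\dots,a_d}\ \int\limits_{0<t_1<\dots<t_d<s}
\big\langle x,\,e^{t_1\mathsf L}\mathsf D_{a_1}e^{(t_2-t_1)\mathsf L}\cdots\mathsf D_{a_d}e^{(s-t_d)\mathsf L}O_a\big\rangle\,dB_{a_1}(t_1)\cdots dB_{a_d}(t_d).
\end{equation}
Terms with different words $(a_1,\dots,a_d)$ are orthogonal. Split $\phi=\phi_{\rm low}+\phi_{\rm high}$ into the parts with $d\leq2\ell$ and $d>2\ell$. For the word in~(\ref{eq:word}), the integrand has modulus at least $2^je^{-2rs}/\sqrt2$. For every word it has modulus at most $2^d$. Using~(\ref{eq:parameters}), we obtain
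\begin{equation}
\E\phi_{\rm low}^2\geq\frac{e^{-4rs}(4s)^j}{2\,j!}\geq\Big(\frac s\ell\Big)^{\ell},\qquad
\E\phi_{\rm high}^2\leq\sum_{d>2\ell}(4rs)^d\leq\frac14s^{3\ell/2}.
\end{equation}

The Carbery--Wright inequality~\cite{CW} states that a non-zero polynomial $Z$ of degree at most $d$ in Gaussian variables obeys $\Prob[|Z|<u(\E Z^2)^{1/2}]\leq Cd\,u^{1/d}$. The constant does not depend on the number of variables, so the inequality extends to $\phi_{\rm low}$ by approximation in $L^2$. Hence, with probability at least $3/4$,
\begin{equation}
|\phi_{\rm low}|\geq(C\ell)^{-2\ell}(s/\ell)^{\ell/2}\geq2s^{3\ell/4},
\end{equation}
again by~(\ref{eq:parameters}). Chebyshev's inequality gives $|\phi_{\rm high}|\leq s^{3\ell/4}$ with probability at least $3/4$. When both events occur, $|\phi|\geq s^{3\ell/4}\geq m^{-\ell}$.
\end{proof}

Now let $F_1,\dots,F_m$ be independent copies of $F$, and put $W_j=F_j\cdots F_1$. Let $\mathsf V:\mathbb R^{mr}\to\g$ be the matrix whose columns are the unit vectors
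\begin{equation}
v_{j,a}=W_j^\dagger O_aW_j .
\end{equation}
Let $\Pi$ be the spectral projector of $\mathsf V\mathsf V^T$ onto eigenvalues at least $\theta^2$.

\begin{lemma}\label{lem:rank}
The mean rank $\rho\equiv\E\rank\Pi$ is at least $m/8$.
\end{lemma}

\begin{proof}
Put $K=m/2$. We go through $j=1,\dots,m$ and select columns until we have $K$ of them. At step $j$ we select one $v_{j,a}$ at distance at least $m^{-\ell}$ from the span of those already selected, if there is one. Lemma~\ref{lem:escape}, applied to this span conjugated by $W_{j-1}$, shows that each step succeeds with conditional probability at least $1/2$. So we obtain $K$ columns with probability at least $1/2$.

In that case their Gram matrix has determinant at least $m^{-2\ell K}$, and its eigenvalues are at most $K$. If fewer than $K/2$ eigenvalues were at least $\theta^2$, the determinant would be at most $(\theta^2K)^{K/2}<m^{-2\ell K}$. Adding the other columns only increases $\mathsf V\mathsf V^T$, so $\rank\Pi\geq K/2$.
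\end{proof}

\subsection{Producing a translation by shifting the noise}

For $X\in\g$ write $\partial_X\varphi(U)=\frac{d}{d\epsilon}\varphi(Ue^{i\epsilon X})|_{\epsilon=0}$. Replacing $dB_a$ by $dB_a+\epsilon h_a\,dt$ changes the final unitary $U$ into $U(1+i\epsilon Y+O(\epsilon^2))$. Differentiating the Cameron--Martin--Girsanov formula gives, for smooth $\varphi$ and bounded adapted $h$, the identity~\cite{Bismut}
\begin{equation}
\E[\partial_Y\varphi(U)]=\E[\varphi(U)\,\delta],\qquad
Y=\sum_a\int h_a\,U_t^\dagger O_aU_t\,dt,\qquad\delta=\sum_a\int h_a\,dB_a .
\label{eq:ibp}
\end{equation}
To use the directions of lemma~\ref{lem:rank}, the shift has to depend on the future noise. We therefore shift the noise only inside very short windows, by an amount that does not depend on the noise in those windows.

\paragraph{One round.}
We divide time into rounds of length at most $t_0+2$, where $t_0=\gamma^{-1}\log(10N^2)$. A round begins with a \textit{scrambling interval} of length $t_0$. It continues with $m$ \textit{free intervals} of length $1/m$, each followed by a \textit{window} of length $\sigma$. This is only a labelling of time, and the dynamics is always~(\ref{eq:model}).

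Let $U_*$ be the value of $U_t$ at the end of the scrambling interval, and write $U_t=w_tU_*$ during the rest of the round. The evolutions $F_1,\dots,F_m$ over the free intervals define $\mathsf V$ and $\Pi$ as above. Let $\mathsf S=\mathsf V^T(\mathsf V\mathsf V^T)^{-1}\Pi$, with the inverse taken on the range of $\Pi$. Then
\begin{equation}
\mathsf V\mathsf S=\Pi,\qquad\mathsf S=\mathsf S\Pi,\qquad\lVert\mathsf S\rVert\leq1/\theta .
\end{equation}
The directions that a shift in the windows really produces are the columns
\begin{equation}
\tilde v_{j,a}=\frac1\sigma\int_{\text{window }j}w_t^\dagger O_aw_t\,dt
\end{equation}
of a second matrix $\tilde{\mathsf V}$. The evolution $G$ over a time $u\leq\sigma$ has $\E G=e^{-ru/2}$, so $\E|G-1|^2\leq r\sigma$. For $t$ in window $j$, the unitary $w_t$ is obtained from $W_j$ by inserting at most $m$ such factors. Hence $\E|\tilde v_{j,a}-v_{j,a}|^2\leq4m^2r\sigma$. The error operator $\Delta=(\tilde{\mathsf V}-\mathsf V)\mathsf S$ therefore satisfies
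\begin{equation}
\tilde{\mathsf V}\mathsf S=\Pi+\Delta,\qquad\Delta=\Delta\Pi,\qquad
\E\lVert\Delta\rVert_\HS^2\leq\frac{4m^3r^2\sigma}{\theta^2}\leq1\leq\frac\rho4 .
\label{eq:error}
\end{equation}

\paragraph{The shift.}
Fix a unit vector $X_0\in\g$. Suppose that after $i-1$ rounds the part of $X_0$ that remains to be produced is $X_{i-1}$. In round $i$, put
\begin{equation}
\tilde X=U_*X_{i-1}U_*^\dagger,\qquad y=\mathsf S\tilde X,\qquad h_a=y_{j,a}/\sigma\ \text{ on window }j,
\end{equation}
and $h=0$ elsewhere. Let $Y_i$ and $\delta_i$ be the quantities in~(\ref{eq:ibp}) for this shift, and set $X_i=X_{i-1}-Y_i$.

The vector $y$ is bounded and does not depend on the noise in the windows of round $i$. After conditioning on all other noise, $h$ is deterministic, so~(\ref{eq:ibp}) holds for $Y_i$ and $\delta_i$. For the same reason $\delta_i$ has mean zero given the earlier rounds. Moreover,
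\begin{equation}
|X_i|=|(1-\Pi-\Delta)\tilde X|,\qquad
\E\delta_i^2=\frac{\E\lVert y\rVert^2}\sigma\leq\frac{\E|\Pi\tilde X|^2}{\theta^2\sigma}.
\label{eq:round}
\end{equation}

\begin{lemma}\label{lem:contract}
For every $i\geq1$,
\begin{equation}
\E|X_i|^2\leq\Big(1-\frac\rho{2N^2}\Big)\E|X_{i-1}|^2,\qquad
\E\delta_i^2\leq\frac{2\rho}{N^2\theta^2\sigma}\E|X_{i-1}|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Condition on the earlier rounds, and by homogeneity take $|X_{i-1}|=1$. The only invariant in $\g\otimes\g$ is the identity. So lemma~\ref{lem:gap}, applied to the scrambling interval, gives
\begin{equation}
\Big\lVert\E\tilde X\tilde X^T-\frac1{N^2-1}\Big\rVert_\HS\leq e^{-\gamma t_0}=\frac1{10N^2}.
\label{eq:isotropy}
\end{equation}
The pair $(\Pi,\Delta)$ depends only on the noise after the scrambling interval, so it is independent of $\tilde X$. Thus $\E|\Pi\tilde X|^2\leq2\rho/N^2$, and the second claim follows from~(\ref{eq:round}).

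For the first claim, write $|X_i|^2=1-\langle\tilde X,\mathsf A\tilde X\rangle$, with
\begin{equation}
\mathsf A=\Pi+(1-\Pi)\Delta+\Delta^T(1-\Pi)-\Delta^T\Delta .
\end{equation}
Since $\Delta=\Delta\Pi$, the two middle terms are traceless, and each has trace norm at most $\sqrt{\rank\Pi}\,\lVert\Delta\rVert_\HS$. By~(\ref{eq:error}),
\begin{equation}
\E\tr\mathsf A=\rho-\E\lVert\Delta\rVert_\HS^2\geq\tfrac34\rho,\qquad
\E\lVert\mathsf A\rVert_1\leq2\rho+2\E\lVert\Delta\rVert_\HS^2\leq\tfrac52\rho .
\end{equation}
With~(\ref{eq:isotropy}), we get $\E\langle\tilde X,\mathsf A\tilde X\rangle\geq(\frac34-\frac14)\rho/N^2$.
\end{proof}

The contraction rate depends only on the \textit{number} $\rho$ of available directions. Their small size $\theta$ enters only the cost $\E\delta_i^2$. This separation is the source of the speed-up.

\subsection{From Fisher information to total variation}

We run $M=\lceil16N^2\Lambda/m\rceil$ rounds, with $\Lambda$ as in lemma~\ref{lem:smooth}. They take a time
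\begin{equation}
T_1\leq M(t_0+2)\leq CQ^4N^2e^{-\beta/200}.
\end{equation}
By lemmas~\ref{lem:rank} and~\ref{lem:contract} and by~(\ref{eq:parameters}),
\begin{equation}
\E|X_M|^2\leq e^{-\Lambda},\qquad\sum_{i=1}^M\E\delta_i^2\leq\frac4{\theta^2\sigma}\leq\sqrt N .
\end{equation}

\paragraph{Fisher information.}
We now append a BGUE evolution of duration $\eta=N^2e^{-\Lambda}$. Let $U$ be the final unitary and $f$ the density of its law $b_\eta*\nu_{T_1}$. During this last interval we use the adapted shift $h_P=(N/\eta)\langle U_t^\dagger PU_t,X_M\rangle$. The operators $U_t^\dagger PU_t$ form an orthonormal basis of $\g$, so this shift produces exactly $X_M$. Its weight has $\E\delta_{M+1}^2=N^2\E|X_M|^2/\eta\leq1$.

Since $X_0=Y_1+\dots+Y_M+X_M$, adding the identities~(\ref{eq:ibp}) gives
\begin{equation}
\E[\partial_{X_0}\varphi(U)]=\E[\varphi(U)\,\delta],\qquad\delta=\delta_1+\dots+\delta_{M+1},
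\end{equation}
for every smooth $\varphi$. This says that $-\partial_{X_0}f/f=\E[\delta\,|\,U]$. The $\delta_i$ are orthogonal, so for every unit vector $X_0$,
\begin{equation}
\int\frac{(\partial_{X_0}f)^2}f\,dU\leq\E\delta^2\leq\sqrt N+1 .
\end{equation}

\paragraph{Entropy.}
In the Hilbert--Schmidt metric, $\SU(N)$ has Ricci curvature $N/2$, and the matrices $iP/\sqrt N$ form an orthonormal frame. The Bakry--\'Emery criterion~\cite[section 4.4.2]{AGZ} therefore gives the logarithmic Sobolev inequality of BGUE, and hence
\begin{equation}
\int f\log f\,dU\leq\frac1{N^2}\sum_P\int\frac{(\partial_Pf)^2}f\,dU\leq\sqrt N+1 .
\end{equation}

\paragraph{Total variation.}
Since $f\log f\geq-1$, the set $\{f>e^N\}$ carries mass at most $(\sqrt N+2)/N$. The restriction of $f$ to the complement has $L^2$ norm at most $e^{N/2}$. We evolve for a further time $T_2=N/\gamma$. By lemma~\ref{lem:gap} and the Peter--Weyl theorem, this contracts mean-zero functions in $L^2$ by $e^{-N}$. Because $b_\eta$ commutes with $\nu_{T_2}$ under convolution, lemma~\ref{lem:smooth} removes the appended BGUE, and
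\begin{equation}
d(T_1+T_2)\leq\frac{\sqrt N+2}N+e^{-N/2}+\frac2N\leq\frac2{\sqrt N}.
\end{equation}
Finally, $T_1+T_2\leq CQ^4N^2e^{-\beta/200}+160D^2N\leq N^2e^{-\beta/250}$ by~(\ref{eq:hyp}). This proves theorem~\ref{thm:main}(a).

\section{Lower bound on the time to $k$-design}
\label{sec:lower}

In this section we prove theorem~\ref{thm:main}(b). We first show that $U_t$ can be described very accurately with about $e^{21\beta}$ bits per unit time. We then turn this description into a measurement on $k$ copies.

\subsection{Compressing the evolution}

\begin{lemma}\label{lem:net}
For $t\leq4^n$ there is a finite set $\mathcal S\subset\SU(N)$ with $\log|\mathcal S|\leq(t+1)e^{21\beta}$ such that, with probability at least $1-1/N$, the unitary $U_t$ is within $N^{-3}$ of $\mathcal S$ in operator norm.
\end{lemma}

\begin{proof}
Let $L$ attain the minimum in~(\ref{eq:beta}), and set $R=e^{10n/L}$ and $p=30n$. Divide $[0,t]$ into
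\begin{equation}
M=\big\lceil tp(100rR)^2\big\rceil
\end{equation}
equal steps of length $s\leq p^{-1}(100rR)^{-2}$.

Consider one step, and multiply the noise by a parameter $z$. Since $\sum_aO_a^2=r$, the evolution over the step is
\begin{equation}
U^{(z)}=e^{-z^2rs/2}\sum_{d\geq0}(iz)^dI_d,\qquad
I_d=\sum_{a_1,\dots,a_d}O_{a_d}\cdots O_{a_1}\int\limits_{0<t_1<\dots<t_d<s}dB_{a_1}\cdots dB_{a_d},
\end{equation}
where the integrals are in the It\^o sense. By Gaussian hypercontractivity~\cite{Janson}, each of the $r^d$ integrals has $L^p$ norm at most $(ps)^{d/2}$. By Markov's inequality, outside an event of probability $2e^{-p}$ we have
\begin{equation}
\lVert I_d\rVert\leq(er\sqrt{ps})^d\leq\Big(\frac e{100R}\Big)^d\qquad\text{for all }d\geq1 .
\end{equation}
Then $\lVert U^{(z)}-1\rVert\leq1/10$ for complex $|z|\leq R$. So $\log U^{(z)}=\sum_{d\geq1}z^d\Omega_d$ is analytic there, and Cauchy's estimate gives $\lVert\Omega_d\rVert\leq R^{-d}$.

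By Chen's theorem~\cite{Chen}, in its form for Stratonovich integrals~\cite[chapter 1]{Baudoin}, $\Omega_d$ is a real Lie polynomial of degree $d$ in the $iO_a$. It is therefore a real combination of the matrices $iP$ with $P$ of depth at most $d$. We discard the terms with $d>L+1$. What remains has at most $V(L+1)\leq(r+1)V(L)$ Pauli coefficients, all in $[-1,1]$. We round them to multiples of $R^{-(L+2)}/V(L+1)$ and exponentiate. The result is within $3R^{-(L+2)}$ of $U^{(1)}$.

Let $\mathcal S$ be the set of all products of $M$ rounded steps. Using $t,r\leq4^n$ and $R^L=e^{10n}$, the total error and the failure probability are
\begin{equation}
3MR^{-(L+2)}\leq Cn\,64^ne^{-10n}\leq N^{-3},\qquad2Me^{-p}\leq Cn\,64^ne^{-10n}\leq N^{-1}.
\end{equation}
Finally, $R^2V(L)\leq e^{20\beta}$ and $R^{L+2}\leq e^{30n}$, so
\begin{equation*}
\log|\mathcal S|\leq MV(L+1)\log\big(3V(L+1)R^{L+2}\big)\leq(t+1)\,Cn^2r^3e^{20\beta}\leq(t+1)e^{21\beta}.\qedhere
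\end{equation*}
\end{proof}

\subsection{Distinguishing the evolution from Haar}

Let $e^{25\beta}\leq k\leq4^n$ and $t\leq ke^{-25\beta}$. We use only $j=\lfloor k/8\rfloor$ of the copies. The set in lemma~\ref{lem:net} has $\log|\mathcal S|\leq2ke^{-4\beta}\leq j/2$.

Apply each copy of $U$ to half of a maximally entangled state, and call the normalized result $|U\rangle$. Then measure the projector onto the span of the states $|W\rangle^{\otimes j}$ with $W\in\mathcal S$. If $\lVert U-W\rVert\leq N^{-3}$, then $|\langle W|U\rangle|^{2j}\geq1-jN^{-6}$. So under $\nu_t$ the measurement accepts with probability at least $1-2/N$.

By Schur--Weyl duality and the hook-content formula, the non-zero eigenvalues of the Haar average of $(|U\rangle\langle U|)^{\otimes j}$ are
\begin{equation}
\frac{j!}{N^j\prod_{(u,v)\in\lambda}(N+v-u)},
\end{equation}
where $\lambda$ runs over Young diagrams with $j$ boxes and at most $N$ rows, and $(u,v)$ is the box in row $u$ and column $v$. A column of height $h$ contributes at least $N!/(N-h)!\geq(N/e)^h$ to the product. Each eigenvalue is therefore at most $(ej/N^2)^j\leq e^{-j}$. So under Haar measure the measurement accepts with probability at most $|\mathcal S|e^{-j}\leq e^{-j/2}\leq e^{-k/20}$. This proves theorem~\ref{thm:main}(b).

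\section{Application to standard models and circuit complexity}
\label{sec:applications}

\subsection{Growth of commutators}

We now derive table~\ref{table:models}. Two elementary bounds are used repeatedly: $V(L)\leq(r+1)^L$, and $\beta\geq\min\{\log V(L),n/L\}$ for every $L$.

\paragraph{Bounded-degree graphs.}
The terms are all non-identity strings supported on an edge of a connected graph of maximal degree $z$. A string of depth at most $L$ is supported inside a connected set of at most $L+1$ vertices, so $V(L)\leq n(Cz)^{L+1}$.

Conversely, one commutator attaches any letter to an empty vertex next to the support, while changing the letter at that neighbor to either of the other two. By induction, every string whose support is a connected set of $L$ vertices has depth at most $L$. Hence $V(L)\geq3^L$ for $L\leq n$, and $\beta=\Theta(\sqrt n)$.

To reach an arbitrary string, root a spanning tree in its support and start from a string of full support. Erase the unwanted letters from the leaves towards the root, one commutator each, and then correct the remaining letters with single-qubit terms. This gives $D\leq3n$, so~(\ref{eq:hyp}) holds for large $n$.

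\paragraph{Brownian SYK.}
In a parity sector of $2n+2$ Majoranas, the even monomials $\chi_A$, with $A$ identified with its complement, are the Pauli strings on $n$ qubits up to phases. The terms are the $\chi_I$ with $|I|=4$. The commutator of $\chi_I$ and $\chi_A$ is non-zero exactly when $|A\cap I|$ is odd, and it is then proportional to $\chi_{A\triangle I}$.

If $6\leq|A|\leq2n$, choosing $I$ with three elements in $A$ obtains $\chi_A$ from a monomial of size $|A|-2$. So every monomial of size $2L+2\leq2n$, with $L\geq1$, has depth at most $L$, and those of size two have depth two. Hence $D\leq n$, and $V(L)\geq\frac12\binom{2n+2}{2L+2}$ for $L<n$. Taking $L$ near $\sqrt{n/\log n}$ gives $\beta=\Theta(\sqrt{n\log n})$, and~(\ref{eq:hyp}) holds for large $n$.

\paragraph{All strings of weight at most $q$.}
Put $\kappa=q\log(n/q)$. One commutator attaches up to $q-1$ new letters, so every string of weight at most $w=(q-1)L+1$ has depth at most $L$. In particular $D\leq n$ and $\log Q\leq C\kappa$. For $L=\lfloor\sqrt{n/\kappa}\rfloor$ we have $qL/2\leq w\leq\sqrt{nq}$, and therefore
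\begin{equation}
\tfrac14\kappa L\leq w\log(n/w)\leq\log V(L)\leq C\kappa L .
\end{equation}
Thus $\beta=\Theta(\sqrt{n\kappa})$. Condition~(\ref{eq:hyp}) holds once $\kappa/n$ is below a small constant, which is guaranteed by $2\leq q\leq c_0n$. As $q$ grows, this family moves from a Brownian circuit towards BGUE, and the speed-up becomes exponential in $n$.

\subsection{Circuit complexity}

Let $\mathcal C_\epsilon(U)$ be the least number of arbitrary two-qubit gates, acting on any pairs of the $n$ qubits, whose product is within $\epsilon$ of $U$ in operator norm, up to a phase.

\begin{corollary}\label{cor:complexity}
Under the assumptions of theorem~\ref{thm:main}, let $t_+=4^ne^{-\beta/250}$.
\begin{itemize}
\item[(a)] For $t\geq t_+$, we have $\mathcal C_{1/10}(U_t)\geq c\,4^n/n$ with probability at least $1-3/\sqrt N$. At $t=t_+$ this lower bound is at least $t\,e^{\beta/300}$.
\item[(b)] At precision $\epsilon=4^{-n}/10$, we have $\E\mathcal C_\epsilon(U_t)\geq t\,e^{\beta/300}$ for all $1\leq t\leq t_+$.
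\end{itemize}
\end{corollary}

\begin{proof}
Discretizing each gate shows that the circuits with at most $g\leq4^n$ gates have a $1/10$-net of size $e^{Cng}$. If $\mathcal C_{1/10}(U)\leq g$, then $|\tr(W^\dagger U)|\geq N/2$ for some $W$ in this net. Under Haar measure, $\E|\tr(W^\dagger U)|^{2j}\leq j!$. Taking $j=N^2/8$, each of these events has probability at most $2^{-N^2/8}$. A union bound and theorem~\ref{thm:main}(a) give part~(a).

For part~(b), let $M=\lceil t_+/t\rceil\leq\min\{4^n,2t_+/t\}$. The unitary $U_{Mt}$ is a product of $M$ independent copies of $U_t$, and approximation errors add. Hence $M\E\mathcal C_\epsilon(U_t)\geq\E\mathcal C_{1/10}(U_{Mt})\geq c\,4^n/(2n)$, and~(\ref{eq:hyp}) absorbs the factor $n$.
\end{proof}

For the models of table~\ref{table:models}, the factor $e^{\beta/300}$ exceeds every polynomial in $n$. So the linear lower bounds on complexity obtained from designs~\cite{JBS,GSS} cannot be matched by an upper bound $\mathrm{poly}(n)\,t$ valid at all times. This holds even for a nearest-neighbor chain at constant precision.

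\section{Conclusion}

We have determined the time to Haar randomness of the Brownian Pauli models satisfying~(\ref{eq:hyp}), up to the constant in the exponent of $4^ne^{-\Theta(\beta)}$. The exponent balances the number of nested commutators against the time resolution needed to see them. It distinguishes Brownian dynamics from discrete circuits, and it also distinguishes local interactions from all-to-all ones, although all of these models have a gap that is inverse polynomial and independent of $k$.

Several questions remain open:
\begin{itemize}
\item[1.]\textit{Intermediate $k$.} The same balance suggests $t_k=k\,e^{-\Theta(\sqrt{\log k})}$ for local models and $k\leq4^n$, up to polynomial factors in $n$. Our upper bound has to control all $4^n-1$ directions, so it does not reach this regime.
\item[2.]\textit{Complexity at constant precision.} We expect growth like $t\,e^{\Theta(\sqrt{\log t})}$ for local models. Corollary~\ref{cor:complexity} establishes such a lower bound only at saturation or at exponentially small precision.
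\item[3.]\textit{Sharp constant.} Does $n^{-1/2}\log(4^n/t_\Haar)$ converge for the Brownian chain?
\item[4.]\textit{Relative error.} Designs with relative error are sensitive to rare noise histories that stay close to the identity. It would be interesting to know whether these histories remove the speed-up.
\end{itemize}

\appendix
\section{High Energy Spectrum and Proof of Lemma~\ref{lem:smooth}}
\label{app:high}

In this appendix we prove a crude but explicit subelliptic estimate in the spirit of~\cite{Hormander}, and deduce lemma~\ref{lem:smooth} from it.

\paragraph{Small rotations from commutators.}
Let $O$ and $P$ be anticommuting Pauli strings, and let $P'=iOP$. For $0<\alpha\leq1/2$ and $|\zeta|\leq1$, define $\omega$ by $\tan2\omega=-\tan\zeta\cos2\alpha$, with $|\omega|\leq|\zeta|/2$. Direct multiplication gives
\begin{equation}
e^{i\omega P}e^{i\alpha O}e^{i\zeta P}e^{-i\alpha O}e^{i\omega P}=e^{i\vartheta P'},\qquad\sin\vartheta=\sin\zeta\,\sin2\alpha .
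\end{equation}
In particular $|\vartheta|\geq\alpha|\zeta|$. For a unit vector $\psi$ of energy $\mathcal E$, put $\mu_P(u)=\sup_{|\vartheta|\leq u}\lVert\pi(e^{i\vartheta P})\psi-\psi\rVert$. If $O$ is a term of $H$, the identity and~(\ref{eq:move}) give $\mu_{P'}(\alpha u)\leq2\alpha\sqrt{2\mathcal E}+3\mu_P(u)$ for $u\leq1$. By induction on the depth, every string satisfies
\begin{equation}
\mu_P(\alpha^D)\leq3^D\alpha\sqrt{2\mathcal E}.
\label{eq:holder}
\end{equation}

\paragraph{Energy of large representations.}
Let $\pi$ be irreducible, with a Young diagram $\lambda$ of $p$ boxes and $\lambda_N=0$. It occurs in $(\mathbb C^N)^{\otimes p}$, so $\lVert J(X)\rVert\leq p\lVert X\rVert$. The Casimir operator $\sum_PJ(P)^2$ is a scalar. Evaluating its diagonal strings on the highest weight vector shows that it is at least
\begin{equation}
N\sum_i(\lambda_i-p/N)^2\geq\frac{N\lambda_1^2}2\geq\frac{p^2}{2N}.
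\end{equation}
So for every unit vector $\psi$, some string has $\lVert J(P)\psi\rVert^2\geq p^2/(2N^3)$, and then $\mu_P(1/p)\geq1/(3N^{3/2})$. Taking $\alpha=p^{-1/D}$ in~(\ref{eq:holder}), we find
\begin{equation}
-\mathcal L\geq\frac{p^{2/D}}{2\cdot9^{D+1}N^3}\qquad\text{for }p\geq2^D .
\end{equation}

\paragraph{Smoothness of $\nu_1$.}
There are at most $(p+1)^N$ diagrams with $p$ boxes, and each representation has dimension at most $(p+1)^{N^2/2}$. Let $p_*=e^{CD(n+D)}$ with $C$ large. By Plancherel's theorem, $\nu_1$ has an $L^2$ density $f_1=f_\leq+f_>$, split according to whether $p\leq p_*$ or $p>p_*$, with
\begin{equation}
\lVert f_>\rVert_{L^2}^2\leq\sum_{p>p_*}(p+1)^{2N^2}\exp\Big(-\frac{p^{2/D}}{9^{D+1}N^3}\Big)\leq N^{-2}.
\end{equation}
Here we used $\log p\leq Dp^{1/D}$.

The function $u\mapsto f_\leq(Ue^{iuX})$ contains only frequencies of modulus at most $p_*\lVert X\rVert$. By Bernstein's interpolation formula, its derivative is a combination of its translates with total weight $p_*\lVert X\rVert$. Integrating over $U$ gives $\lVert\partial_Xf_\leq\rVert_{L^1}\leq p_*\lVert X\rVert\,\lVert f_\leq\rVert_{L^1}\leq2p_*\lVert X\rVert$. Translation by $e^{iX}$ therefore changes $\nu_1$ by at most $1/N+p_*\lVert X\rVert$ in total variation.

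Every $G\in\SU(N)$ equals $e^{iX}$ for some $X\in\g$ with $\lVert X\rVert\leq2\pi N\lVert G-1\rVert$. Indeed, if $\lVert G-1\rVert\leq1/N$ the principal logarithm is traceless, and otherwise we use a traceless logarithm of norm at most $2\pi$. For $G\sim b_\eta$ we have $\E\lVert G-1\rVert^2\leq N\eta$. Hence
\begin{equation}
\lVert\nu_1-b_\eta*\nu_1\rVert_\TV\leq\frac1N+2\pi p_*N^{5/2}e^{-\Lambda/2}\leq\frac2N
\end{equation}
when $C_1$ is large enough. Convolving with $\nu_{t-1}$ cannot increase this distance, which proves lemma~\ref{lem:smooth}.

\end{document}
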